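\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{A Smoothing Proof of the Performance Guarantee for Learned POMDP Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that works with a human often has to plan in a partially observable Markov decision process (POMDP) estimated from data. Zheng, Wu and Lin showed that if every transition probability is accurate to within $\epsilon/(2H^2NR_{\max})$, then an optimal policy of the estimated model is $\epsilon$-optimal in the true model. Here $H$ is the horizon, $N$ is the number of states and $R_{\max}$ bounds the rewards. The usual proofs of such results follow the model error through time, by hybrid models, a recursion or a coupling. We give a proof without this step. Averaging the two transition functions, adding a constant and normalizing yields a third POMDP, in which every trajectory is almost as likely as in either model, or more likely. One summation then gives the theorem with its original constant.
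\end{abstract}

\section{INTRODUCTION}

In human robot collaboration, the robot must act without seeing the intention of its partner. A POMDP describes this situation by treating the intention as a hidden state. The transition probabilities are rarely known, so the control policy is computed in an estimated model and then applied to the true system.

Zheng, Wu and Lin \cite{zheng} developed a framework for learning such a model and proved a performance guarantee in two parts. Their Theorem~1 is a simulation lemma: a fixed policy earns nearly the same reward in two nearby models. Their Theorem~2 concludes that planning in the estimated model loses little reward. Nearly all of the work lies in the first part.

This paper contributes a simpler proof of that guarantee. The difficulty is that the hypothesis controls \emph{differences} of transition probabilities, while the probability of a trajectory is a \emph{product}. We smooth the two models into a third one, which turns the hypothesis into a one-sided bound on ratios. Such bounds can simply be multiplied. The proof starts from the definition of the expected reward and uses no auxiliary lemma.

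Section~\ref{sec:related} reviews earlier proofs and the origin of our ingredients. Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:main} gives the proof, an extension and a comparison, and Section~\ref{sec:conc} sums up.

\section{Related Work}\label{sec:related}

The simulation lemma for Markov decision processes (MDPs) is due to Kearns and Singh \cite{kearns}. They also compare path probabilities by ratios, but must treat separately the paths that use a transition of small probability. The proof in \cite{zheng} follows Fu and Topcu \cite{fu} and exchanges the transition function one time step at a time.

Three shorter arguments are known. The standard one subtracts two Bellman equations and inducts backward in time; see \cite[Appendices A and B]{lobel}. Lobel and Parr \cite{lobel} obtain the tight bound for MDPs by a forward induction on the overlap of the state distributions. The third couples the two processes so that they agree with high probability, as Tang et al.\ \cite{tang} do for POMDPs. Further sensitivity bounds for POMDPs appear in \cite{ross,demirci}.

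Our ingredients have been used for other purposes. Adding a constant and normalizing is classical additive smoothing. To analyze maximum likelihood estimation, Liu et al.\ \cite[Appendix B]{liu} round POMDP parameters upward, so that the resulting trajectory weights dominate the original probabilities. The construction closest to ours is that of Zhang et al.\ \cite[Appendix E]{zhang}, who normalize such upper bounds and multiply them along a trajectory to control likelihoods uniformly over a grid cell. Passing from a one-sided ratio bound on trajectories to a bound on expectations is the principle of Patarin's H-coefficient technique \cite{patarin}. Our contribution is to combine these devices, through a symmetric choice of the smoothed model, into a proof of the simulation lemma with the constant of \cite{zheng}. We are not aware of an earlier proof of the lemma along these lines.

\section{Preliminaries}\label{sec:prelim}

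\begin{mydef}
A POMDP $M$ has finite sets $S$, $A$ and $O$ of states, actions and observations, transition probabilities $T_M(s'|s,a)$, observation probabilities $E(o|s)$, a reward function $R(s,a)$ and an initial distribution $b_0$. A control policy $f$ assigns a distribution on $A$ to each observation-action history.
\end{mydef}

Deterministic policies are a special case. We write $N=|S|$ and fix $R_{\max}>0$ with $|R(s,a)|\le R_{\max}$ for all $s,a$, which is how the reward bound is used in \cite{zheng}. Rewards may have either sign.

Let $\Omega_t$ be the set of trajectories $\rho=(s_0,o_0,a_0,\dots,s_t,o_t,a_t)$ with $t$ transitions. Running $f$ in $M$ gives the following probability distribution on $\Omega_t$:
\begin{equation}\label{eq:prob}
p_M(\rho)=c(\rho)\prod_{i=1}^{t}T_M(s_i|s_{i-1},a_{i-1}),
\end{equation}
where the factor
\[
c(\rho)=b_0(s_0)\prod_{i=0}^{t}E(o_i|s_i)\,f(a_i|o_0,a_0,\dots,o_i)
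\]
is nonnegative and does not involve $T_M$. With $R(\rho)=R(s_t,a_t)$, the expected cumulative reward over $H$ steps is
\begin{equation}\label{eq:value}
V^f_M=\sum_{t=0}^{H-1}\sum_{\rho\in\Omega_t}p_M(\rho)R(\rho).
\end{equation}

\begin{mydef}[\cite{kearns,zheng}]
A POMDP $\bar M$ is an $\alpha$-approximation of $M$ if the two differ only in their transition functions, and $|T_M(s'|s,a)-T_{\bar M}(s'|s,a)|\le\alpha$ for all $s,a,s'$.
\end{mydef}

\section{Problem Formulation}\label{sec:problem}

Formula \eqref{eq:prob} suggests comparing $p_M$ and $p_{\bar M}$ factor by factor. A direct comparison fails, as a small version of the driver assistance scenario of \cite{zheng} shows.

\begin{example}\label{ex:driver}
A driver is either attentive or distracted. From the attentive state, let the true transition probabilities be $(1-\alpha,\alpha)$. If the training data contain no distraction, the estimate is $(1,0)$. The error is only $\alpha$, yet a trajectory on which the driver becomes distracted is possible in $M$ and impossible in $\bar M$. Hence the ratio of its two probabilities is infinite.
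\end{example}

\begin{problem}
Given an $\alpha$-approximation $\bar M$ of $M$, prove $|V^f_M-V^f_{\bar M}|\le H^2NR_{\max}\alpha$ for every policy $f$ by a factor-by-factor comparison, with no separate treatment of rare transitions. Deduce the optimality loss bound of \cite{zheng}.
\end{problem}

\section{Main Results}\label{sec:main}

\subsection{Performance of a fixed policy}

The next two statements are Theorems 1 and 2 of \cite{zheng}. The restriction $\epsilon<1$ made there is not needed.

\begin{theorem}\label{thm:sim}
Let $\epsilon>0$, and let $\bar M$ be an $\alpha$-approximation of $M$ with $\alpha=\epsilon/(H^2NR_{\max})$. Then $|V^f_M-V^f_{\bar M}|\le\epsilon$ for every policy $f$.
\end{theorem}

\begin{proof}
Let $C$ be the POMDP obtained from $M$ by replacing its transition function with
\begin{equation}\label{eq:smooth}
T_C(s'|s,a)=\frac{T_M(s'|s,a)+T_{\bar M}(s'|s,a)+\alpha}{2+N\alpha}.
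\end{equation}
These numbers are positive and sum to one over $s'$. The numerator is at least $2T_M(s'|s,a)$, so $T_C\ge T_M/(1+\eta)$ with $\eta=N\alpha/2$. By \eqref{eq:prob} and Bernoulli's inequality, every $\rho\in\Omega_t$ satisfies
\begin{equation}\label{eq:ratio}
p_C(\rho)\ge(1+\eta)^{-t}p_M(\rho)\ge(1-t\eta)\,p_M(\rho).
\end{equation}
Both $p_M$ and $p_C$ sum to one on $\Omega_t$, and $0\le R_{\max}\pm R(\rho)\le2R_{\max}$. Hence, for either sign,
\begin{equation}\label{eq:sum}
\begin{aligned}
&\pm(V^f_M-V^f_C)\\
&\quad=\sum_{t=0}^{H-1}\sum_{\rho\in\Omega_t}\bigl(p_M(\rho)-p_C(\rho)\bigr)\bigl(R_{\max}\pm R(\rho)\bigr)\\
&\quad\le\sum_{t=0}^{H-1}\sum_{\rho\in\Omega_t}t\eta\,p_M(\rho)\cdot2R_{\max}\\
&\quad=H(H-1)\eta R_{\max}\le\epsilon/2.
\end{aligned}
\end{equation}
Since \eqref{eq:smooth} is symmetric in $M$ and $\bar M$, the value $V^f_{\bar M}$ is also within $\epsilon/2$ of $V^f_C$.
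\end{proof}

\begin{example}
In Example~\ref{ex:driver} we have $\eta=\alpha$, and the smoothed row is $(1,\alpha)/(1+\alpha)$. After multiplication by $1+\alpha$, it dominates both $(1-\alpha,\alpha)$ and $(1,0)$. The zero entry does no harm, because no upper bound on $p_C$ is needed.
\end{example}

\subsection{Optimality loss}

The passage from a fixed policy to an optimal one is the standard step, as in \cite{fu,zheng}.

\begin{theorem}\label{thm:loss}
Let $\epsilon>0$, and let $\bar M$ be an $\alpha$-approximation of $M$ with $\alpha=\epsilon/(2H^2NR_{\max})$. If $f$ is $H$-step optimal for $\bar M$ and $g$ is $H$-step optimal for $M$, then $|V^g_M-V^f_M|\le\epsilon$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sim} with $\epsilon/2$ to both policies. Together with their optimality, this gives
\[
V^f_M\le V^g_M\le V^g_{\bar M}+\tfrac{\epsilon}{2}\le V^f_{\bar M}+\tfrac{\epsilon}{2}\le V^f_M+\epsilon.\qedhere
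\]
\end{proof}

This completes the proof of the guarantee. Nothing below is needed for it.

\subsection{Errors in the observation function}

Uncertainty in the observation function is left as future work in \cite{zheng}. Bounds that allow for it are known \cite{tang,demirci}, and smoothing gives one by the same argument.

\begin{theorem}\label{thm:obs}
Let $M$ and $\bar M$ differ only in their transition and observation functions, with entrywise errors at most $\alpha$ and $\beta$ respectively. Put $L=|O|$ and
\[
\Delta=R_{\max}\bigl(H(H-1)N\alpha+H(H+1)L\beta\bigr).
\]
Then $|V^f_M-V^f_{\bar M}|\le\Delta$ for every policy $f$, and an optimal policy of $\bar M$ loses at most $2\Delta$ in $M$.
\end{theorem}

\begin{proof}
Define $T_C$ by \eqref{eq:smooth}, and let $E_C=(E_M+E_{\bar M}+\beta)/(2+L\beta)$. Put $\eta=N\alpha/2$ and $\zeta=L\beta/2$. The probability of $\rho\in\Omega_t$ has $t$ transition factors and $t+1$ observation factors. Using $1+x\le e^x$, we get
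\[
\begin{aligned}
p_C(\rho)&\ge(1+\eta)^{-t}(1+\zeta)^{-(t+1)}p_M(\rho)\\
&\ge e^{-t\eta-(t+1)\zeta}p_M(\rho)\\
&\ge\bigl(1-t\eta-(t+1)\zeta\bigr)p_M(\rho).
\end{aligned}
\]
With $t\eta+(t+1)\zeta$ in place of $t\eta$, the summation in \eqref{eq:sum} gives $|V^f_M-V^f_C|\le\Delta/2$. The same holds for $\bar M$. The loss bound follows from the chain in the proof of Theorem~\ref{thm:loss}, with $\epsilon=2\Delta$.
\end{proof}

\subsection{Comparison with earlier proofs}

The best earlier proofs are already short, so we state exactly what is saved. Each argument below sets up objects that carry the error through time, and then proves an estimate for them.

\begin{itemize}
\item The hybrid proof \cite{zheng} uses $H+1$ models, a telescoping sum, and a splitting of each trajectory into a prefix, a transition and a suffix.
\item The Bellman proof \cite[Appendix B]{lobel} uses a value function for each time, the Bellman equation, a one-step error estimate and a backward induction. For a POMDP, the state must first be enlarged to include the history.
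\item The overlap proof \cite{lobel} uses the same enlargement, the relation between overlap and $\ell_1$ distance, and a forward induction.
\item The coupling proof \cite{tang} uses the existence of maximal couplings, a process on pairs of states with the correct marginals, a step-by-step bound on the probability of agreement, and the coupling inequality.
\end{itemize}

In the proof of Theorem~\ref{thm:sim}, the single formula \eqref{eq:smooth} replaces these constructions, and the estimate through time has no counterpart. The proof never conditions on the past and never uses the order of the factors in \eqref{eq:prob}. It needs only that there are $t$ transition factors and that the trajectory probabilities of a POMDP sum to one. In particular, hidden states and history-dependent policies require no argument, since observations and decisions enter only through the common factor $c(\rho)$.

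The gain is in simplicity and not in sharpness. Inequality \eqref{eq:sum} bounds $|V^f_M-V^f_{\bar M}|$ by $H(H-1)NR_{\max}\alpha$, slightly below the bound $H^2NR_{\max}\alpha$ of \cite{zheng}. The Bellman, overlap and coupling arguments can save a further factor of two.

\section{CONCLUSIONS}\label{sec:conc}

We proved the performance guarantee of Zheng, Wu and Lin by comparing the true and estimated models with one smoothed model. The argument consists of a pointwise inequality between trajectory probabilities and one summation. It retains the original constants, allows signed rewards and randomized history-dependent policies, and extends to errors in the observation function.

\end{document}
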